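# UNIQUE OPTIMAL PARTITIONS OF PAIRS OF DISTRIBUTIONS AND THE SPECIAL ROLE OF SQUARED LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In two-sided selective assembly, two distributions are cut at common quantile levels and items from corresponding cells are matched at random. This article asks when the best cuts are unique if the two distributions have different shapes. For squared loss and finite variances, the expected loss is shown to be strictly convex in the cell probabilities whenever the two density-quantile functions, raised to the powers $1/r$ and $1/s$, are concave and $r+s\le 2$. This covers every pair of log-concave densities, and it allows a heavy tail in one component to be offset by a short tail in the other. For all positive $r,s$ with $r+s>2$, uniqueness can fail. In contrast with the partitioning of a single distribution, the result is special to squared loss: for every convex loss that is not a multiple of it, some pair of log-concave distributions has more than one optimal partition into two or three cells.

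*Key words and phrases:* Coarse matching, density-quantile function, Gini index, log-concavity, quantization, selective assembly.

## 1. Two-Sided Optimal Partitioning

Two populations are to be sorted into $M\ge2$ classes each, and members of corresponding classes are then paired at random. Let $X$ and $Y$ be the measurements on the two populations, with quantile functions $Q_X$ and $Q_Y$. We assume that each has finite variance and a density that is positive and continuous on an open interval and zero elsewhere.

We take the classes to be intervals, with corresponding classes equally probable so that no items are left over. A partition is therefore a point $u$ of the simplex
$$\Delta_M=\{0=u_0\le u_1\le\cdots\le u_{M-1}\le u_M=1\},$$
with cell probabilities $p_m=u_m-u_{m-1}$ and limits $x_m=Q_X(u_m)$ and $y_m=Q_Y(u_m)$. Call it *proper* if every $p_m$ is positive. Let $X_m$ and $Y_m$ be independent, with the distributions of $X$ and $Y$ conditioned on their $m$th cells. By a *loss* we mean a finite convex function $L\ge0$ that vanishes exactly at zero. The aim is to minimize
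$$D(u)=\sum_{m=1}^M p_m\,\mathrm{E}L(X_m-Y_m),\tag{1}$$
where empty cells contribute nothing and any target value for $X-Y$ has been absorbed into $Y$.

For squared loss, $D=\mathrm EX^2+\mathrm EY^2-2C$, where
$$C(u)=\sum_{m=1}^M p_m\,\mathrm EX_m\,\mathrm EY_m.\tag{2}$$
This is the inner product of the projections of $Q_X$ and $Q_Y$ on the step functions with breakpoints $u_m$. It is defined for any two functions in $L_2(0,1)$, is continuous in $u$, and satisfies $|C|\le\|Q_X\|_2\|Q_Y\|_2$.

Splitting a cell into parts 1 and 2 increases $C$ by
$$\frac{p_1p_2}{p_1+p_2}(\mathrm EX_2-\mathrm EX_1)(\mathrm EY_2-\mathrm EY_1).$$
So whenever both quantile functions are strictly increasing, maximizers of $C$ exist and are proper. Under our assumptions they solve
$$(x_m-\mathrm EX_m)(y_m-\mathrm EY_m)=(\mathrm EX_{m+1}-x_m)(\mathrm EY_{m+1}-y_m),\qquad 1\le m<M.\tag{3}$$

If $X$ and $Y$ differ only in location and scale, (3) is the midpoint condition for quantizing one distribution. For that one-sided problem, Mease and Nair (2006) showed that log-concavity of the density $f$ gives uniqueness under convex losses, symmetric or not. They also showed that log-concavity of the density-quantile function $f\circ Q$, proposed by Eubank (1988), is not enough. They mention the two-sided problem as a harder one. It is natural to ask what becomes of both findings when the two shapes differ.

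We give three answers. Under squared loss, (3) has exactly one solution if the density-quantile functions have concave powers $1/r$ and $1/s$ with $r+s\le2$ (Proposition 2). Two log-concave densities correspond to $r=s=1$. The bound 2 cannot be raised for any positive $r$ and $s$ (Proposition 3). Finally, the multiples of squared loss are the only losses for which all log-concave pairs have unique optimal partitions (Proposition 4). Section 2 describes applications, Section 3 proves an inequality for a single cell, and Sections 4 and 5 prove the three results.

## 2. Some Applications

### A. Selective assembly

Here $X$ and $Y$ are the dimensions of two mating parts and (1) is the expected quality loss (Mease, Nair and Sudjianto (2004)). Parts made by different processes need not have distributions of the same shape.

Different shapes arise even with identical parts. If two parts are stacked, their sum matters, so (1) is applied to $X$ and $-Y$. For a skewed distribution this does not reduce to the one-sided problem. When the common density is log-concave, Proposition 2 gives a unique optimum under squared loss. The criterion is then invariant under $u_m\mapsto1-u_{M-m}$, so the optimal cell probabilities are symmetric. In particular, the best two-class scheme cuts at the median, however skewed the distribution is.

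### B. Coarse matching

If a match between types $x$ and $y$ is worth $xy$, then (2) is the surplus from matching two populations through $M$ classes. This model was studied by Wilson (1989), McAfee (2002) and Hoppe, Moldovanu and Ozdenoren (2011), with emphasis on how much of the surplus from perfect sorting a few classes can recover. Under the conditions of Proposition 2, choosing the classes is a strictly concave maximization. It remains so under convex constraints on their sizes.

### C. Grouping of income data

If $Y$ is uniform on $(0,1)$, then $4C-2\mathrm EX$ is Gini's mean difference of the grouped version of $X$. Maximizing $C$ minimizes the understatement of the Gini index caused by grouping. Equation (3) then says that each limit is the mean of the two adjacent groups pooled (Aghevli and Mehran (1981), Davies and Shorrocks (1989)).

Proposition 2 shows that these equations have a single solution whenever $f^{-1/2}$ is convex and the variance is finite. This includes the Pareto and log-logistic distributions of finite variance, and the lognormal distributions with $\sigma^2\le2$.

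## 3. Concavity Classes and an Inequality for One Cell

Write $q=Q'=1/(f\circ Q)$. For $r>0$, let $\mathcal K_r$ be the class of distributions for which
$$q=\varphi^{-r}\quad\text{with }\varphi\text{ positive and concave on }(0,1).$$
Let $\mathcal K_0$ consist of the uniform distributions. The classes increase with $r$, and all their members satisfy Eubank's condition.

These are the convexity classes of Borell (1975) in quantile form; see Bobkov (2007). The class $\mathcal K_1$ consists of the log-concave densities. For $0<r<1$, membership means that $f^{1/r-1}$ is concave, and for $r>1$ it means that $f^{1/r-1}$ is convex. Thus the beta distribution with parameters $a,b\ge1$ belongs to $\mathcal K_r$ with $r=1-1/(a+b-1)$. Student's $t_\nu$ and the Pareto distribution of index $\nu$ belong with $r=1+1/\nu$.

Rescale a cell to $[0,1]$. For a positive continuous function $q$ on this interval, define
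$$A=\int_0^1tq(t)\,dt,\quad B=\int_0^1(1-t)q(t)\,dt,\quad \alpha=\frac BA,\quad\beta=\frac{q(1)}A-1,\quad\gamma=\frac{q(0)}B-1.\tag{4}$$
For a distribution with quantile derivative $q$, the numbers $A$ and $B$ are the distances from the mean to the upper and lower endpoints. Also, $1/(1+\gamma)$ is the product of the hazard rate and the mean residual life at the lower endpoint, and $1/(1+\beta)$ is its counterpart in reversed time. Multiplying $q$ by a constant does not change $\alpha$, $\beta$ or $\gamma$.

We use a standard sign-change argument (Karlin and Novikoff (1963)) in the following form.

**Lemma 1.** *Let $g\not\equiv0$ be continuous on $[0,1]$ with $\int g=\int tg=0$, and suppose $\{g<0\}$ is an interval. Then $g$ takes positive values on both sides of this interval, and $\int t^2g>0$.*

**Proof.** The interval is nonempty; let $t_1<t_2$ be its endpoints. If $g$ had no positive value to its left, then $(t-t_2)g$ would be nonnegative with integral zero, which is impossible. The other side is treated alike. Finally, $(t-t_1)(t-t_2)g$ is nonnegative and not identically zero. ∎

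The extreme members of $\mathcal K_r$ have $\varphi$ affine. For $\rho>0$ put $\ell(t)=\rho(1-t)+t$. Let $A_r$, $B_r$, $\alpha_r$, $\beta_r$, $\gamma_r$ be the quantities (4) for $q=\ell^{-r}$, regarded as functions of $\rho$.

**Lemma 2.** *Let $0<r<2$, $s=2-r$ and $\kappa=1-r$.*

(I) $\beta_r=\kappa+\rho(\alpha_r-\kappa)$ *and* $\gamma_r=\kappa+(\alpha_r^{-1}-\kappa)/\rho$.

(II) *Both $\alpha_r-\kappa$ and $\alpha_r^{-1}-\kappa$ are positive, and $(\alpha_r-\kappa)/(\alpha_r^{-1}-\kappa)=\alpha_r\alpha_s$.*

(III) $\rho^{r/2}\alpha_r$ *is nondecreasing in $\rho$.*

**Proof.** We have $(\ell q)'=\kappa(1-\rho)q$ and $\int\ell q=\rho B_r+A_r$. Integrating the first identity by parts against $t$ and against $1-t$ gives (I).

For (II), use the substitution $z=\rho(1-t)/\ell(t)$. It maps $[0,1]$ onto itself, with
$$1-z=\frac t{\ell(t)},\qquad \ell(z)=\frac\rho{\ell(t)},\qquad|dz|=\frac{\rho\,dt}{\ell(t)^2}.$$
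It follows that
$$A_s=\rho^{r}\int_0^1(1-t)\ell^{-r-1}dt,\qquad B_s=\rho^{r-1}\int_0^1t\,\ell^{-r-1}dt.$$
The derivative of $t(1-t)\ell^{-r}$ integrates to zero, so
$$B_r-A_r=r\int_0^1t(1-t)\ell'\ell^{-r-1}dt.$$
Inserting first $(1-t)\ell'=1-\ell$ and then $t\ell'=\ell-\rho$ gives
$$B_r-\kappa A_r=r\rho^\kappa B_s,\qquad A_r-\kappa B_r=r\rho^\kappa A_s.$$
This proves (II).

For (III), note that $\rho\,\partial_\rho\log q=-rz$. Let $Z$ have density proportional to $\ell(z)^{r-3}$ on $[0,1]$, and let $\mu=\mathrm EZ$. The same substitution gives
$$-\rho\frac{d}{d\rho}\log\alpha_r=r\left[\frac{\mathrm EZ^2}{\mu}-\frac{\mathrm EZ(1-Z)}{1-\mu}\right]=\frac{r\operatorname{Var}Z}{\mu(1-\mu)}.$$
It remains to show that $\operatorname{Var}Z\le\mu(1-\mu)/2$.

Let $Z_*$ have density proportional to $1/\ell_*$, where $\ell_*(z)=\lambda(1-z)+z$. Its mean ranges over $(0,1)$ as $\lambda$ ranges over $(0,\infty)$, so we can arrange that $\mathrm EZ_*=\mu$. Since $\ell^{3-r}$ is convex, the set where the density of $Z_*$ lies below that of $Z$ is an interval. Lemma 1 gives $\operatorname{Var}Z\le\operatorname{Var}Z_*$.

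If $\lambda=1$, the required bound is $1/12\le1/8$. Otherwise put $\Lambda=(\lambda-1)/\log\lambda$. Then $\mathrm E\ell_*(Z_*)=\Lambda$ and $\mathrm E\ell_*(Z_*)^2=\Lambda(1+\lambda)/2$, whence
$$(\lambda-1)^2\left[\mu(1-\mu)-2\operatorname{Var}Z_*\right]=\Lambda^2-\lambda.$$
This is nonnegative because the logarithmic mean of $1$ and $\lambda$ is at least their geometric mean. ∎

The symmetry of (II) in $r$ and $s$ is what allows two different classes to be combined.

**Proposition 1.** *Let $r>0$, $s\ge0$ and $r+s=2$. Let $q_1=\varphi_1^{-r}$ and $q_2=\varphi_2^{-s}$, where $\varphi_1$ and $\varphi_2$ are positive, concave and Lipschitz on $[0,1]$. With subscripts 1 and 2 now referring to $q_1$ and $q_2$, the sums $\beta_1+\beta_2$ and $\gamma_1+\gamma_2$ are positive, and*
$$(\beta_1+\beta_2)(\gamma_1+\gamma_2)\ge(\alpha_1+\alpha_2)(\alpha_1^{-1}+\alpha_2^{-1}).\tag{5}$$
*Equality requires $\varphi_1$ to be affine.*

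**Proof.** If $s=0$, then $\alpha_2=\beta_2=\gamma_2=1$. The sums are positive, and (5) reduces to $q_1(0)q_1(1)\ge(\int q_1)^2$. Since $\varphi_1$ lies above its chord, $\int\varphi_1^{-2}\le1/[\varphi_1(0)\varphi_1(1)]$, with equality only if $\varphi_1$ is affine. So assume $s>0$.

Suppose first that both $\varphi_i$ are affine, and put $\rho_i=\varphi_i(0)/\varphi_i(1)$. With $\kappa=1-r=s-1$, set
$$P_1=\alpha_1-\kappa,\quad N_1=\alpha_1^{-1}-\kappa,\quad P_2=\alpha_2+\kappa,\quad N_2=\alpha_2^{-1}+\kappa.$$
These are positive by (II) of Lemma 2. By (I),
$$\beta_1+\beta_2=\rho_1P_1+\rho_2P_2>0,\qquad\gamma_1+\gamma_2=N_1/\rho_1+N_2/\rho_2>0.$$
The right side of (5) is $(P_1+P_2)(N_1+N_2)$, so the left side minus the right side equals
$$\frac{N_1N_2}{\rho_1\rho_2}(\rho_1-\rho_2)\left(\frac{\rho_1P_1}{N_1}-\frac{\rho_2P_2}{N_2}\right).$$
By (II), the last factor is $R(\rho_1)-R(\rho_2)$ for the single function
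$$R(\rho)=\rho\,\alpha_r\alpha_s=(\rho^{r/2}\alpha_r)(\rho^{s/2}\alpha_s).$$
This function is nondecreasing by (III), which proves (5) in the affine case.

Now let $\varphi_1$ be concave. The inequality $t\varphi_1'(t)-\varphi_1(t)\le-\varphi_1(0)$ shows that $\varphi_1/\ell$ is decreasing when $\rho$ is small. The density proportional to $q_1$ then dominates the one proportional to $\ell^{-r}$ in likelihood ratio. It therefore has the larger mean, which says that $\alpha_1\le\alpha_r(\rho)$. By reflection, the reverse inequality holds when $\rho$ is large.

By continuity and rescaling, there is thus a positive affine function $\tilde\ell$ such that $\tilde\ell^{-r}$ has the same $A$ and $B$ as $q_1$. Unless $\varphi_1=\tilde\ell$, Lemma 1 applies to $q_1-\tilde\ell^{-r}$. The concave function $\varphi_1-\tilde\ell$ is then negative somewhere on each side of the interval where it is positive, and hence at both $0$ and $1$.

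So passing from $\tilde\ell$ to a nonaffine $\varphi_1$ keeps $\alpha_1$ fixed and strictly increases $\beta_1$ and $\gamma_1$. The same holds for $\varphi_2$, and the result follows from the affine case. ∎

## 4. Uniqueness Under Squared Loss

For a cell $(a,b)$ of quantile levels, let $p=b-a$ and let $\mu_X$, $\mu_Y$ be the conditional means. Define
$$S(a,b)=\int_a^bQ_XQ_Y\,dt-p\,\mu_X\mu_Y.$$
Under squared loss,
$$D(u)=\int_0^1(Q_X-Q_Y)^2dt+2\sum_{m=1}^MS(u_{m-1},u_m).\tag{6}$$

Let $A_X,\ldots,\gamma_X$ be the quantities (4) for $t\mapsto q_X(a+pt)$, and likewise for $Y$. For either variable,
$$Q(b)-\mu=pA,\qquad\mu-Q(a)=pB,\qquad\partial_b\mu=A,\qquad\partial_a\mu=B.$$
Differentiation gives $S_b=p^2A_XA_Y$ and $S_a=-p^2B_XB_Y$, which yields (3). Differentiating again,
$$S_{bb}=pA_XA_Y(\beta_X+\beta_Y),\quad S_{aa}=pB_XB_Y(\gamma_X+\gamma_Y),\quad S_{ab}=-p(A_XB_Y+A_YB_X).\tag{7}$$
Thus (5) is exactly the statement $S_{aa}S_{bb}\ge S_{ab}^2$. For the first cell only $A$ and $\beta$ are needed, and for the last only $B$ and $\gamma$. These are finite even when the support is unbounded.

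**Proposition 2.** *Let $X\in\mathcal K_r$ and $Y\in\mathcal K_s$ have finite variances, where $r,s\ge0$ and $r+s\le2$. Under squared loss and for every $M\ge2$, $D$ is strictly convex on the proper partitions. Hence (3) has exactly one proper solution, and this is the unique optimal partition.*

**Proof.** By symmetry and the nesting of the classes, we may take $r>0$ and $r+s=2$. Write $q_X=\varphi^{-r}$. If $0<a<b<1$, Proposition 1 shows that the Hessian of $S$ is positive semidefinite with positive diagonal entries. It is singular only if $\varphi$ is affine on $[a,b]$.

On the first cell, concavity gives $\varphi(bt)\ge t\varphi(b)$. If $r<2$, then $A_X\le q_X(b)/(2-r)$. So $\beta_X\ge1-r$, with equality only if $\varphi(t)$ is proportional to $t$ on $(0,b)$. If $r=2$, then $\beta_X>-1=1-r$ by definition. In the same way $\beta_Y\ge1-s$. Hence $S_{bb}(0,b)\ge0$, with equality only if $\varphi(t)$ is proportional to $t$ on the cell. The last cell is symmetric, with $1-t$ in place of $t$. By (6), $D$ is convex.

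Suppose $D$ is affine on a segment of proper partitions with direction $\xi\ne0$. Then each cell contributes zero to the second derivative at every point of the segment. For an interior cell, the positive diagonal entries force $\xi_{m-1}$ and $\xi_m$ to be both zero or both nonzero. Hence all of $\xi_1,\ldots,\xi_{M-1}$ are nonzero, and the equality conditions above hold for every cell of every partition on the segment.

Every cut moves along the segment, so each point of $(0,1)$ is interior to one of these cells. Therefore $\varphi$ is affine on $(0,1)$. It also tends to zero at both ends, which contradicts its positivity. This proves strict convexity. The remaining claims follow because an optimal partition exists and is proper. ∎

For example, uniqueness holds for a normal component matched with a gamma or Weibull component of shape at least one. It also holds for $t_\nu$, $\nu>2$, matched with any concave density, such as a triangular one.

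Most earlier uniqueness results concern one distribution. These include Trushkin (1982), Kieffer (1983) and Mease and Nair (2006), and the study of the Hessian at the optimum by Liu and Pagès (2018). The extensions in Lyu, Suen and Zhang (2023) and Boutoille and Pagès (2025) use a convex function of a single conditional mean, whereas (2) involves two. The two-sided uniqueness results known to us, in Mease, Nair and Sudjianto (2004) and Matsuura (2011), concern components with a common log-concave shape.

One case of different shapes can be read off from existing work. If $Y$ is uniform on $(0,1)$, then $S(a,b)=\frac12\int_a^b(t-a)(b-t)q_X(t)\,dt$, a dual quantization error. The theorem of Jourdain and Pagès (2020) then gives uniqueness when $q_X$ is log-concave. That condition differs from ours and forces $X$ to be bounded.

We next show that the bound in Proposition 2 is exact. Put $T_X(u)=\int_u^1(Q_X-\mathrm EX)\,dt$. For $M=2$,
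$$C(u)=\mathrm EX\,\mathrm EY+\Phi(u),\qquad\Phi(u)=\frac{T_X(u)T_Y(u)}{u(1-u)}.\tag{8}$$
As in one-sided examples (see Tarpey (1994)), we make the symmetric cut fail to be optimal.

**Proposition 3.** *If $r,s>0$ and $r+s>2$, there are bounded, symmetric $X\in\mathcal K_r$ and $Y\in\mathcal K_s$ with more than one optimal partition for $M=2$ under squared loss.*

**Proof.** For $\eta>0$, let $\varphi(t)=\eta+\min(t,1-t)$, $q_X=\varphi^{-r}$ and $q_Y=\varphi^{-s}$. Then $\Phi$ is symmetric about $1/2$. We have $T_X''=-q_X$, $T_X'(1/2)=0$ and $T_X(1/2)=\int_0^{1/2}tq_X\,dt$, and likewise for $Y$. As $\eta\downarrow0$,
$$(\log\Phi)''(1/2)=8-\frac{q_X(1/2)}{T_X(1/2)}-\frac{q_Y(1/2)}{T_Y(1/2)}\longrightarrow8-4(2-r)_+-4(2-s)_+>0.$$
For small $\eta$, a maximizer $u$ of $\Phi$ therefore differs from $1/2$, and $1-u$ is a second maximizer. ∎

Taking $r=s$ gives $X$ and $Y$ the same distribution. So even in the one-sided problem, no class $\mathcal K_r$ with $r>1$ guarantees uniqueness, although each is smaller than Eubank's class. Proposition 2 shows that for $1<r\le2$ these classes do suffice when the other component is correspondingly more concave.

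## 5. Other Convex Losses

The one-sided theory suggests that the log-concave case of Proposition 2 should extend to other convex losses. It extends to none of them.

**Proposition 4.** *If the loss $L$ is not a multiple of $z^2$, there are log-concave $X$ and $Y$ with bounded supports for which (1) has more than one proper minimizer, with $M=2$ or $M=3$.*

If $L$ is affine on some interval, choose uniform $X$ and $Y$ such that $X-Y$ always lies in that interval. Then $D$ is constant, and the claim holds.

We may therefore take $L$ to be strictly convex. Splitting a cell into parts 1 and 2 then lowers $D$ by
$$\frac{p_1p_2}{p_1+p_2}\,\mathrm E\left[L(X_1-Y_2)+L(X_2-Y_1)-L(X_1-Y_1)-L(X_2-Y_2)\right]>0,$$
so all minimizers are proper. For the rest of this section we assume the following, and we show that it forces $L$ to be quadratic.

**(U)** *For $M=2$ and $M=3$, $D$ has exactly one minimizer on $\Delta_M$ for every pair of log-concave distributions with bounded supports.*

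Let $h$ be the right derivative of $y\mapsto L(-y)$, which is strictly increasing. When $X$ has a small spread, minimizing (1) is close to maximizing (2) for the pair $X$, $h(Y)$. We test this problem with distributions whose log-densities have corners at the cuts.

For $0\le v_1\le v_2\le1$ and $\theta\ge0$, let $V(v,\theta)$ have median zero and density-quantile function
$$\min\left\{\frac{(1+\theta v_1)\,t}{v_1},\ 1+\theta t,\ \frac{(1+\theta v_2)(1-t)}{1-v_2}\right\},\tag{9}$$
omitting any term with zero denominator. The three terms apply on $(0,v_1)$, $(v_1,v_2)$ and $(v_2,1)$, respectively. When $M=2$ we take $v_1=v_2=v$.

The function (9) is concave, so $V(v,\theta)$ is log-concave. It lies between $\min(t,1-t)$ and $1+\theta$, and its reciprocal is jointly continuous in $(v,t)$ for $0<t<1$. Hence the quantile function $Q^v$ is jointly continuous there, and
$$|Q^v(t)|\le-\log\{2\min(t,1-t)\}.\tag{10}$$
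Let $V^\eta(v,\theta)$ be the truncated version with quantile function $Q^v(\eta+(1-2\eta)t)$. By (10), these quantile functions converge to $Q^v$ in $L_2$ as $\eta\downarrow0$, uniformly in $v$. The same is true after applying $x\mapsto e^{x/3}$.

Consider a family of pairs indexed by $v\in\Delta_M$, with quantile functions depending continuously on $v$ in $L_2$. Let $C^v$ be the criterion (2) for the pair indexed by $v$. We say that the family has a *fixed point* if some $v$ maximizes its own criterion $C^v$. The function $C^v(u)$ is jointly continuous and $\Delta_M$ is compact, so this property passes to $L_2$ limits that are uniform in $v$. It is also unaffected by increasing affine changes of either variable.

**Lemma 3.** *Let $M$ be 2 or 3. Let $Y^v$, $v\in\Delta_M$, have uniformly bounded log-concave densities and quantile functions that are jointly continuous on $\Delta_M\times[0,1]$. Then for each $\theta\ge0$, the family $(V(v,\theta),h(Y^v))$ has a fixed point.*

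**Proof.** The quantile function of $h(Y^v)$ is $L_2$-continuous in $v$ by bounded convergence, since $h$ has only countably many jumps. It suffices to prove the result with $X^v=V^\eta(v,\theta)$ in place of $V(v,\theta)$. Let $K$ bound all the $|X^v|$.

For $\delta>0$, the criterion (1) for $(\delta X^v,Y^v)$ is jointly continuous in $(v,u)$. By (U) its minimizer is unique, and hence continuous in $v$. Brouwer's theorem gives a point $v_\delta$ that is the minimizer for its own pair.

For $|x|\le K$,
$$|L(\delta x-y)-L(-y)+\delta xh(y)|\le\delta K\,[h(y+\delta K)-h(y-\delta K)].$$
Since $h$ is monotone and the $Y^v$ have uniformly bounded densities and supports, the right side has expectation $O(\delta^2)$. Thus, uniformly in $u$ and $v$,
$$D(u)=\mathrm EL(-Y^v)-\delta\,C^v(u)+O(\delta^2),$$
where $C^v$ refers to $(X^v,h(Y^v))$. Any limit point of $v_\delta$ as $\delta\downarrow0$ is a fixed point. ∎

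Two cells are already enough to restrict $L$ severely.

**Lemma 4.** *The function $h$ is continuously differentiable, and $h'$ is positive and log-concave on the whole line.*

**Proof.** Let $y$ be a point at which $h$ has a finite derivative. Fix $\epsilon,N>0$, and let $E$ be a standard exponential variable conditioned on $[0,N]$. For $\sigma,\tau>0$ with $\sigma+\tau=\epsilon$, let $Y$ equal $y-\sigma E$ with probability $\sigma/\epsilon$ and $y+\tau E$ otherwise. Its density $g$ is log-concave, with $g(y)\ge1/\epsilon$. By the intermediate value theorem, we can choose $\sigma$ so that $\mathrm Eh(Y)=h(y)$.

Put $W=h(Y)$. Lemma 3 gives a point $v\in(0,1)$ that maximizes $\Phi$ in (8) for the pair $X=V(v,0)$ and $W$. Direct calculation gives $T_X(v)=v(1-v)$, $T_X'(v)=1-2v$ and $T_X''(v)=-1$, so
$$\Phi(u)=T_W(u)\left[1+\frac{(u-v)^2}{2v(1-v)}+o\big((u-v)^2\big)\right].$$
Taking one-sided derivatives shows that $v$ maximizes the concave function $T_W$. Hence $v=\mathrm P(Y\le y)=\sigma/\epsilon$. At this point $Q_W$ has derivative $h'(y)/g(y)$, and the second-order condition for a maximum gives
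$$T_W(v)\le v(1-v)\frac{h'(y)}{g(y)}\le\frac{\sigma\tau}{\epsilon}h'(y).$$
Now $T_W(v)=\mathrm E(W-h(y))_+=\mathrm E(h(y)-W)_+$, and $\mathrm P(E>x)\ge k(x):=(e^{-x}-e^{-N})_+$. Therefore
$$\sigma h'(y)\ge\int_{t>y}k\Big(\frac{t-y}\tau\Big)dh(t),\qquad\tau h'(y)\ge\int_{t<y}k\Big(\frac{y-t}\sigma\Big)dh(t).\tag{11}$$

Define $w(y)=\lim_{\delta\downarrow0}\inf\{h'(t):|t-y|<\delta\}$, the infimum being over points of finite derivative. Then $w$ is lower semicontinuous and finite almost everywhere, and $dh\ge w\,dt$.

If $w(y)<\infty$, take $y_n\to y$ with $h'(y_n)\to w(y)$, and apply Fatou's lemma to (11) along a subsequence on which $\sigma_n$ converges. The limit of $\sigma_n$ cannot be zero, since the first inequality would then contradict the strict monotonicity of $h$. The same applies to $\tau_n$. So at every point with $w(y)<\infty$, and for all $\epsilon$ and $N$, (11) holds with $w(y)$ in place of $h'(y)$ for some positive $\sigma,\tau$ with sum $\epsilon$. In particular, $w>0$ everywhere.

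Suppose $\log w$ is not a finite concave function. Then some affine function lies strictly below $\log w$ at the ends of an interval and strictly above it at an interior point. Subtract this affine function and $\eta t^2$ from $\log w$. For small $\eta>0$, the difference attains its minimum over the interval at an interior point $y$. Thus $w(y)<\infty$ and, for some $c$ and some $\delta>0$,
$$w(y+t)\ge w(y)\,e^{ct}(1+\eta t^2),\qquad|t|\le\delta.$$
Insert this in (11) with $N=\delta/\epsilon$, and use $|k(x)-e^{-x}|\le e^{-N/2}e^{-x/2}$. As $\epsilon\downarrow0$ we obtain
$$(1-c\tau)\sigma\ge\tau+2\eta\tau^3+o(\epsilon^3),\qquad(1+c\sigma)\tau\ge\sigma+2\eta\sigma^3+o(\epsilon^3).$$
Adding gives $2\eta(\sigma^3+\tau^3)\le o(\epsilon^3)$. This is impossible, because $\sigma^3+\tau^3\ge\epsilon^3/4$. So $w$ is finite, positive and log-concave, and in particular continuous.

It remains to show that the nonnegative measure $\nu=dh-w\,dt$ vanishes. Fix a bounded interval $J=(a,b]$ and $0<\eta<1/4$. Take $N\ge3$ with $\int_0^\infty k\ge1-\eta$. Take $\epsilon$ so small that $w(t)\ge(1-\eta)w(y)$ whenever $y\in[a,b]$ and $|t-y|\le N\epsilon$.

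For such $y$, the second inequality in (11) gives $\tau\ge(1-\eta)^2\sigma$, so $\tau>\epsilon/3$. Since $k\ge1/4$ on $[0,1]$, the first gives
$$\tfrac14\,\nu\big((y,y+\epsilon/3]\big)\le w(y)\left[\sigma-(1-\eta)^2\tau\right]\le4\eta\epsilon\,w(y).$$
Cover $J$ by adjacent intervals of this form and let $\epsilon\downarrow0$. This yields $\nu(J)\le48\eta(b-a)\max_{[a,b]}w$. Since $\eta$ and $J$ are arbitrary, $\nu=0$. ∎

A third cell rules out every nonconstant $h'$.

**Proof of Proposition 4.** Assume (U), and suppose that the concave function $\psi=\log h'$ is not constant. We first rescale $h$ to an exponential function and then obtain a contradiction from (7).

Interchanging $X$ and $Y$ preserves (U) and replaces $\psi(y)$ by $\psi(-y)$. So we may assume that the right derivative $\psi'$ is positive on some half-line $(-\infty,y_0]$. Given $n$, divide this half-line into consecutive intervals, on each of which $\psi$ increases by $2n$. On at least one of them, $\psi'$ varies by a factor of at most $1+1/n$. Otherwise the slopes would grow geometrically towards the left, and the lengths of the intervals would have a finite sum.

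Let $y_n$ be the point of such an interval at which $\psi$ takes its middle value, and put $\sigma_n=1/[3\psi'(y_n)]$. Then $\psi(y_n+\sigma_nt)-\psi(y_n)\to t/3$ uniformly on bounded sets. Hence, in the same sense,
$$1+\frac{h(y_n+\sigma_nt)-h(y_n)}{3\sigma_nh'(y_n)}\longrightarrow e^{t/3}.$$

Apply Lemma 3 with $M=3$, $\theta=1/15$ and $Y^v=y_n+\sigma_nV^\eta(v,0)$. Let $n\to\infty$ and then $\eta\downarrow0$. We obtain a partition $v$ that maximizes (2) for
$$X=V(v,1/15),\qquad W=\exp\{V(v,0)/3\}.$$
This partition is proper. At $v$, the sum $\sum_mS(u_{m-1},u_m)$ for this pair is stationary, and its Hessian $H$ is positive semidefinite. We compute $H$ from (7).

On the first cell, $q_X\propto t^{-1}$ and $q_W\propto t^{v_1/3-1}$. Thus $\beta_X=0$ and $\beta_W=v_1/3$, which gives $S_{bb}=S_b/3$. On the last cell, $\gamma_X=0$ and $\gamma_W=-(1-v_2)/3$, which gives $S_{aa}=S_a/3$.

From here on, the quantities (4) refer to the middle cell, and $p=v_2-v_1$. Stationarity gives
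$$S_b(0,v_1)=p^2B_XB_W,\qquad S_a(v_2,1)=-p^2A_XA_W.$$
On the rescaled middle cell, $q_X\propto1/\ell$ with $\rho=(1+\theta v_1)/(1+\theta v_2)<1$, and $q_W\propto e^{pt/3}$. Part (I) of Lemma 2 for $X$, and integration by parts for $W$, give
$$\beta_X=\rho\alpha_X,\quad\gamma_X=\frac1{\rho\alpha_X},\quad\beta_W=\alpha_W+\frac p3,\quad\gamma_W=\frac1{\alpha_W}-\frac p3.$$
The terms $\pm p/3$ cancel the contributions of the outer cells, leaving
$$H_{11}=pB_XB_W\Big(\frac1{\rho\alpha_X}+\frac1{\alpha_W}\Big),\quad H_{22}=pA_XA_W(\rho\alpha_X+\alpha_W),\quad H_{12}=-p(A_XB_W+A_WB_X).$$
With $\omega=\alpha_X/\alpha_W$, it follows that
$$\det H=p^2A_XA_WB_XB_W\left[\rho\omega+\frac1{\rho\omega}-\omega-\frac1\omega\right].\tag{12}$$

Since $q_X$ decreases on the middle cell, $\alpha_X\ge1$. Next, consider the density proportional to $e^{\zeta t}$ on $[0,1]$, where $0\le\zeta\le1/3$, and let $\mu(\zeta)$ be its mean. This density is at least $e^{-1/3}$, so its variance $\mu'(\zeta)$ is at least $e^{-1/3}/12$. Hence
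$$\frac d{d\zeta}\log\frac{\mu}{1-\mu}\ge\frac{e^{-1/3}}3>\frac15.$$
The ratio $\mu/(1-\mu)$ equals 1 at $\zeta=0$ and $1/\alpha_W$ at $\zeta=p/3$. Therefore
$$\log\omega\ge p/15=\theta p\ge\log(1/\rho).$$
So $1\le\rho\omega<\omega$, and (12) is negative. This is a contradiction.

Thus (U) forces $h'$ to be constant. Then $L$ is quadratic, and since it has its minimum value $0$ at zero, it is a multiple of $z^2$. ∎

For strictly convex $L$, this proof establishes that a pair with several optimal partitions exists, but it does not exhibit one. It also uses the freedom to choose the locations and spreads of the two components. We have not determined which losses give uniqueness when the components are required to have equal means or comparable spreads.
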